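# When Noise Passes for Belief: A Sharp Threshold for Falsifying Gaussian Agents with Unknown Utility

Claude

*Autonomous unpublished manuscript*

## Abstract

Yamin et al. (2026) show that probabilities elicited from a language model can be checked against its decisions without knowing its utility. We determine how large a benchmark must be to falsify an agent whose reports and choice probabilities are independent Gaussian noise. Let $m\le\ell$ be the dimensions of the state and action simplices, in increasing order. As $\ell\to\infty$, with $m$ arbitrary, there is a sharp threshold at the number of contexts $N$ solving
$$N-N^{1-2/m}=\ell .$$
On a fixed benchmark below the threshold, the agent is with high probability observationally identical to a truthful perturbed utility maximizer, so neither repeated queries nor true labels expose it. Above the threshold, with high probability no utility explains it. We extend the formula to a Gaussian family of weakly informative reports, and find the threshold for tests that use only cycles of length at most $k$. Against pure noise, pairwise comparisons lose nothing to first order when $m=o(\log\ell)$, and need twice as many contexts when $m/\log\ell\to\infty$.

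## 1 Introduction

A diagnostic assistant may report probabilities over hundreds of conditions and then choose among hundreds of tests and treatments. An auditor would like to know whether the reports explain the choices. The assistant's preferences are unknown, so a fair audit accepts the reports whenever some utility function makes them do so. But the utility is then fitted to the same cases that are used to judge it. How many cases are needed before a good fit means anything?

Yamin et al. (2026) characterize the distributions of reports and actions that a perturbed utility maximizer with a convex regularizer can generate. Their conditions are conditional independence and cyclic monotonicity for some non-degenerate utility. With a binary state, they reduce the second condition to pairwise comparisons. These results leave open how many contexts a violation requires, and how much pairwise comparisons lose on larger state spaces.

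We answer both questions for Gaussian agents, for all relative sizes of the state and action spaces as the larger one grows. Pure noise can be rationalized exactly on about $\ell$ contexts when $m=o(\log\ell)$, and on about $m\ell/(2\log(m\ell))$ contexts when $m/\log\ell\to\infty$. One equation covers both cases and the transition between them. Below its solution, no test that is valid on the given benchmark has nontrivial asymptotic power against this agent. Above it, cyclic monotonicity rejects the agent. In this sense the full monotonicity test cannot be improved.

The reduction to pairs has a precise limit as well. Against pure noise, restricting the test to cycles of length at most $k$ is free to first order when $m=o(\log\ell)$. It has a strictly positive cost when $m$ is proportional to $\log\ell$. Beyond that scale it multiplies the required number of contexts by $k/(k-1)$.

## 2 Related Work

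**Power of revealed-preference tests:** Random behavior has served as a benchmark since Becker (1962) and Bronars (1987). Crawford and Tian (2026) show that, for a fixed number of observations, the empirical content of the generalized axiom of revealed preference declines exponentially in the number of goods. We study a different condition and locate the sample size at which it begins to reject. Our case $m=1$ with pure noise is Cover's (1967) problem of counting linearly inducible orderings.

**Cyclic monotonicity with unknown parameters:** Shi, Shum and Song (2018) use cycle inequalities to estimate choice models. Peyré, Poon and Tron (2026) study when an optimal transport plan identifies a bilinear cost. Both start from data that the model generates. We ask when the model fits data that it did not generate.

**Linear associative memory:** The closest result is by Barnfield et al. (2026). For $N$ pairs of independent Gaussian vectors in $\mathbb R^d$, they prove that a bilinear score can rank every partner first up to the threshold $d^2=2N\log N$; see also Giorlandino, Goldt and Maillard (2026). Such a score is cyclically monotone. Their theorem therefore gives the passing half of our Proposition 1 for pure noise with $m=\ell$ and $k=\infty$. Our failing half in that case rules out a weaker property, and so implies theirs. We take from them the idea of reserving coordinates to repair a few exceptional pairs, and like them we prove infeasibility with a dual certificate. To our knowledge, the threshold across all dimensions, its dependence on cycle length, and its dependence on signal are new.

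**Planted matching:** Mutual information $\log N$ is the threshold for almost exact alignment of Gaussian databases (Dai, Cullina and Kiyavash, 2019, 2023). Kunisky and Niles-Weed (2022) count violated cycles for a fixed cost, in dimension regimes parallel to ours. Here the matching is given, every cycle must be satisfied, and the cost is chosen after seeing the data.

## 3 Methodology

### 3.1 Decision-Theoretic Framework

Let $\Theta$ and $\mathcal A$ be finite sets of states and actions, each with at least two elements. Put
$$m=\min(|\Theta|,|\mathcal A|)-1,\qquad \ell=\max(|\Theta|,|\mathcal A|)-1 .$$
A benchmark consists of $N\ge2$ contexts. In context $i$ the agent reports $b_i\in\Delta(\Theta)$ and draws its action from $q_i\in\Delta(\mathcal A)$. We let the auditor observe $q_i$ exactly, as unlimited repeated queries would allow.

**Definition 1** (Yamin et al., 2026). A *perturbed utility maximizer* has a utility matrix $u\in\mathbb R^{\mathcal A\times\Theta}$ and a strictly convex $C:\Delta(\mathcal A)\to\mathbb R$. At subjective belief $b$, its choice probabilities maximize $q^\top ub-C(q)$ over $\Delta(\mathcal A)$. The utility must be *non-degenerate*: the expected-utility difference between some two actions varies across contexts. We call the agent *truthful* if it reports its subjective belief.

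**Definition 2.** Let $k\in\{2,3,\dots,\infty\}$. The data *pass at order $k$* if some non-degenerate $u$ satisfies
$$\sum_{a=1}^{j}q_{i_a}^\top u\,(b_{i_a}-b_{i_{a+1}})\ge0 \tag{1}$$
for all distinct $i_1,\dots,i_j$ with $2\le j\le k$, where $i_{j+1}=i_1$. They *pass strictly* if all these inequalities can be made strict.

Every truthful perturbed utility maximizer passes at order $\infty$. With a binary state, all orders coincide (Yamin et al., Propositions 2 and 3).

### 3.2 Agents That Should Be Rejected

**Definition 3.** A *Gaussian agent with signal $s\in[0,1)$* is generated as follows. For each context, draw independent $y_i\sim\mathcal N(0,I_\ell)$ and $v_i\sim\mathcal N(0,I_m)$, and set
$$x_i=\sqrt s\,\Pi y_i+\sqrt{1-s}\,v_i,$$
where $\Pi$ keeps the first $m$ coordinates. Obtain $b_i$ and $q_i$ from $x_i$ and $y_i$, in the order their dimensions require, by fixed affine bijections onto the affine hulls of the simplices. These maps are arbitrary, except that a draw must fall outside the simplices with probability $o(\ell^{-2})$. Such a draw is repeated. Once drawn, the agent is fixed.

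**Example 1** (Pure noise). Perturb the uniform distribution on $\mathcal A$ by independent Gaussian errors of standard deviation $1/(3|\mathcal A|\sqrt{\log\ell})$, recentered to sum to zero. Generate reports independently in the same way on $\Theta$. Then $s=0$.

**Example 2** (Noisy elicitation). Suppose $|\Theta|=|\mathcal A|$ and $s>0$, with reports obtained from $x_i$. The image of $\sqrt s\,y_i$ acts as a latent belief to which choices respond linearly. The report adds independent error to that belief.

To state the threshold we need a family of rate functions. For $r\in(0,1)$ and $j\ge2$, let $\tau_j\in(0,1)$ be the unique solution of
$$\sqrt r=\frac{\tau+\tau^{2j-1}}{1+\tau^{2j}}, \tag{2}$$
and let $w_j=1+\tau_j^2-2\tau_j\sqrt r$. Define
$$F_j(r)=\log(1-\tau_j^{2j})+\tfrac j2\log(1-r)-j\log w_j,$$
$$I_k(r)=\min_{2\le j\le k}\frac{F_j(r)}{j-1}\quad(k<\infty),\qquad I_\infty(r)=\tfrac12\log\frac1{1-r},$$
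with $I_k(0)=0$. By Lemma 1 in the appendix, each $I_k$ increases continuously from $0$ to $\infty$. Hence there is a unique real $N_k>\ell$ solving
$$m\,I_k\big(r(N)\big)=\log N,\qquad\text{where } r(N)=s+(1-s)\frac{\ell}{N}. \tag{3}$$

## 4 Results

Limits are taken as $\ell\to\infty$, with $m$ and $s$ free to depend on $\ell$.

**Proposition 1** (Sharp threshold). *Fix $k\in\{2,3,\dots,\infty\}$ and $\epsilon\in(0,1)$. Consider Gaussian agents with*
$$\limsup s<1,\qquad \limsup\frac{m\,I_k(s)}{\log(m\ell)}<1. \tag{4}$$

1. *If $N\le(1-\epsilon)N_k$, the data pass strictly at order $k$ with probability tending to one.*
2. *If $N\ge(1+\epsilon)N_k$, the data pass at order $k$ with probability tending to zero.*

Pure noise always satisfies (4). To interpret (3), note that regressing $x$ on $y$ within the sample explains the signal together with a fraction $\ell/N$ of the noise. The explained share is therefore $r(N)$. For $k=\infty$, equation (3) reads
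$$\underbrace{\frac m2\log\frac1{1-s}}_{\text{mutual information of }x\text{ and }y}\;+\;\underbrace{\frac m2\log\frac N{N-\ell}}_{\text{gain from fitting the utility}}\;=\;\log N .$$
The test gives the two terms equal credit. Setting $s=0$ yields $N-N^{1-2/m}=\ell$.

**Limits on all tests.** Strict passing yields an exact rational counterpart of the agent. The lower bound therefore applies beyond the monotonicity test.

**Proposition 2** (No valid test succeeds earlier). *Assume (4) with $k=\infty$, and fix a benchmark of $N\le(1-\epsilon)N_\infty$ contexts. With probability tending to one, some truthful perturbed utility maximizer has the Gaussian agent's report and choice probabilities in every context.*

*Consequently, consider any procedure that queries only these contexts, possibly adaptively and with access to the true states. If it rejects every truthful perturbed utility maximizer on this benchmark with probability at most $\alpha_0$, then it rejects the Gaussian agent with probability at most $\alpha_0+o(1)$.*

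**Remark 1.** If the utility is fixed in advance, pure noise satisfies all the inequalities (1) with probability $1/N!$. Indeed, they say that the identity is an optimal assignment, and all assignments are equally likely to be the unique optimum. The growth of $N_\infty$ is entirely the cost of not knowing the utility.

**The cost of short cycles.** Solving (3) shows how far the pairwise reduction extends.

**Proposition 3** (Three regimes). *Let $s=0$ and let $k$ be finite.*

1. *If $m/\log\ell\to0$, then $N_k\sim N_\infty\sim\ell$.*
2. *If $m/\log\ell\to\beta\in(0,\infty)$, then $N_\infty\sim\ell/(1-e^{-2/\beta})$ and $N_k\sim\ell/I_k^{-1}(1/\beta)$. Moreover, $\lim N_k/N_\infty>1$.*
3. *If $m/\log\ell\to\infty$, then*
$$N_\infty\sim\frac{m\ell}{2\log(m\ell)},\qquad N_k\sim\frac k{k-1}\,N_\infty .$$

For intuition about the last case, there are about $N^k$ cycles of length $k$. Under the regression utility, a cycle of typical contexts is violated with probability roughly $\exp(-km\ell/(2N))$. The proof shows that violations can be repaired when they number polynomially fewer than $N$. Equating the count with $N$ gives the factor $k/(k-1)$.

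## 5 Discussion and Conclusions

We have located the benchmark size at which utility-free validation begins to falsify Gaussian agents. Below it, a perfect fit is what pure noise would produce. Against these agents, the full cyclic monotonicity test is optimal to first order among tests valid on a fixed benchmark.

The results are asymptotic and do not contradict the experiments of Yamin et al., which use two states and three actions. We have not proved that the constants extend to non-Gaussian agents. Finally, Proposition 2 concerns validity on the given benchmark. It does not cover tests whose validity holds only on average over contexts sampled from a larger population.

## Appendix A: Proofs

### A.1 Preliminaries

We write "w.h.p." for "with probability tending to one". Positive constants $c,C$ do not depend on $\ell$ and may change from line to line. We use three standard facts (Vershynin, 2018).

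- For a standard Gaussian vector $\omega$ and a symmetric matrix $K$, the Hanson–Wright inequality gives
$$\Pr(|\omega^\top K\omega-\operatorname{tr}K|>t)\le2\exp\big(-c\min\{t^2/\|K\|_F^2,\ t/\|K\|\}\big).\tag{HW}$$
- The singular values of a standard Gaussian $n_1\times n_2$ matrix with $n_1\ge n_2$ lie within $\sqrt{n_2}+t$ of $\sqrt{n_1}$, except with probability $2e^{-ct^2}$.
- Let $H$ be a uniformly random orthogonal projection of rank $\kappa N$ in $\mathbb R^N$, and let $e$ be a unit vector. For $t\le1$, the quantity $|e^\top He-\kappa|$ exceeds $t\kappa$ with probability at most $Ce^{-c\kappa Nt^2}$, and exceeds $t$ with probability at most $Ce^{-cNt^2}$.

Let $X,Y,V$ have rows $x_i,y_i,v_i$. For a matrix $Z$ with rows $z_i\in\mathbb R^m$, define the *slack* of a cycle to be
$$\sum_a\langle z_{i_a},x_{i_a}-x_{i_{a+1}}\rangle .$$
The sum in (1) is unchanged by translating the $b_i$ or the $q_i$. Exchanging their roles only transposes $u$ and reverses the cycle. Thus the sums in (1) are the slacks of $Z=YU$, where $U\in\mathbb R^{\ell\times m}$ represents $u$ on the sum-zero subspaces.

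Every $U$ arises in this way. A non-degenerate $u$ has $U\ne0$, and a positive two-cycle slack forces $u$ to be non-degenerate. It therefore suffices to work with $U$.

### A.2 The rate functions

Fix $j$ and $r$, and write $\rho=\sqrt r$, $\tau=\tau_j$ and $w=w_j$. With $\tau=e^{-t}$, the right side of (2) is $\cosh((j-1)t)/\cosh(jt)$. This falls from $1$ to $0$ with negative derivative for $t>0$, so $\tau$ is unique and smooth in $\rho$. Since $\rho-\tau=\tau^{2j-1}(1-\tau^2)/(1+\tau^{2j})$, we have
$$0<2(\rho-\tau)\le\tau(1-\tau^2),\qquad w=1-r+(\rho-\tau)^2\ge1-r. \tag{5}$$

Let $M(\cdot\mid z)$ be the $\mathcal N(\tau z,w)$ density. Define the *ring law* on $\mathbb R^{2j}$ by the density
$$(1-\tau^{2j})\prod_{a=1}^jM(z_a\mid x_a)\,M(x_{a+1}\mid z_a),$$
with indices taken cyclically. For $S\subseteq[j]$, let $f(S)$ be the relative entropy of the law of the pairs $(x_a,z_a)_{a\in S}$ from the product of the laws of these pairs.

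**Lemma 1.** *The ring law has unit variances and correlation $\rho$ between neighbors. Moreover:*

*(a) $f([j])=F_j(r)>(j-1)I_\infty(r)$.*

*(b) $f(S)\le\frac{|S|-1}{j-1}F_j(r)$ for every nonempty $S$.*

*(c) $F_j$ is strictly increasing, and $F_j(r)\sim jr/2$ as $r\to0$. For fixed $r$, $F_j(r)/(j-1)\to I_\infty(r)$ as $j\to\infty$.*

*Proof.* List the variables around the ring as $\omega_1,\dots,\omega_{2j}$. The map $\omega\mapsto(\omega_{t+1}-\tau\omega_t)_t$ has absolute determinant $1-\tau^{2j}$. So the formula is a density, under which these differences are independent $\mathcal N(0,w)$.

Each $\omega_t$ is proportional to a combination of the differences with weights $1,\tau,\dots,\tau^{2j-1}$. Summing geometric series shows that the correlation of neighbors is the right side of (2). Then $w=\operatorname{Var}(\omega_t)(1+\tau^2-2\tau\rho)$ gives unit variances.

(a) Subtracting the entropy of the ring from the entropies of the $j$ pairs gives $F_j(r)$. By the chain rule, $f([j])$ is also the sum over $a\ge2$ of the mutual information between pair $a$ and the earlier pairs. Each term is at least the mutual information of $x_a$ and $z_{a-1}$, which is $I_\infty(r)$. The last term is strictly larger, because the conditional mean of $z_j$ given all other variables depends on $x_1$ as well as $x_j$.

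(b) Submodularity of entropy makes $f$ supermodular, and $f$ vanishes on singletons. Hence, among sets of size at least two, the union of two intersecting maximizers of $f(S)/(|S|-1)$ is a maximizer.

Take a maximizer $S$ that is maximal under inclusion. If it contains two cyclically adjacent indices, it intersects its own shift. Maximality then gives $S=[j]$, as required.

Otherwise $j\ge4$. Condition on all pairs except $a-1,a,a+1$. The six remaining variables have a tridiagonal precision matrix with diagonal $(1+\tau^2)/w$ and off-diagonal $-\tau/w$. The $n\times n$ matrix of this form has determinant $w^{-n}(1+\tau^2+\dots+\tau^{2n})$. By the complementary minor formula, the conditional covariance of pair $a$ has determinant
$$w^2\,\frac{(1+\tau^2+\tau^4)^2}{1+\tau^2+\dots+\tau^{12}}\ \ge\ w^2\ \ge\ (1-r)^2 .$$
Its unconditional determinant is $1-r$. So pair $a$ has mutual information at most $I_\infty(r)$ with all non-adjacent pairs together. The chain rule gives $f(S)\le(|S|-1)I_\infty(r)$. By (a), $S$ is then not a maximizer, a contradiction.

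(c) Equation (2) says that the partial derivative of the formula for $F_j$ with respect to $\tau$ vanishes. Hence
$$\frac{dF_j}{d\rho}=j\,\frac{2\tau-\rho(1+\tau^2)}{w(1-r)} .$$
This is positive, since (5) gives $\rho\le\tau(3-\tau^2)/2$. Both limits follow from $0<\rho-\tau\le\rho^{2j-1}$ and the formula for $w$ in (5). ∎

### A.3 Proof of Proposition 1

Write $\kappa=\ell/N$, $r=r(N)$ and $\rho=\sqrt r$. The main work takes place in the regime
$$r\to r_0\in[0,1),\qquad\kappa\asymp r,\qquad mr\asymp\log N. \tag{6}$$
Here $m\ell\asymp N\log N$, $\ell\ge\sqrt N$ and $c\log N\le m\le C\sqrt{N\log N}$. If $r_0>0$, then $m\asymp\log N$ and $\ell\asymp N$. If $r_0=0$, then $m/\log N\to\infty$. The next two lemmas concern the Gaussian vectors without redraws.

**Lemma 2.** *Under (6), suppose $\liminf mI_k(r)/\log N>1$. Then w.h.p. some $U$ gives every cycle of length at most $k$ positive slack.*

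**Lemma 3.** *Under (6), suppose $\limsup mI_k(r)/\log N<1$. Then w.h.p. only $U=0$ gives every cycle of length at most $k$ nonnegative slack.*

We first deduce the proposition. Put $r_*=r(N_k)$. Since $I_k(r)\ge r/2$, we have $N_k\log N_k\ge m\ell/2$, and so $\log N_k\ge(1-o(1))\log(m\ell)$. Thus (4) gives $I_k(s)\le(1-c)I_k(r_*)$. With Lemma 1(c) and $\limsup s<1$, this implies
$$\ell/N_k\ \ge\ r_*-s\ \ge\ c\,r_*. \tag{7}$$
Also $I_k(r_*)\ge1/\ell$, so $r_*\ge c/\ell$ and $N_k=O(\ell^2)$.

Adding contexts only adds constraints on $U$. We may therefore take $N\sim tN_k$ with $t=1\pm\epsilon$, and then w.h.p. no redraw occurs. It suffices to argue along subsequences on which $r_*$, $s$ and $s/r_*$ converge. Note that $r-s\sim(r_*-s)/t$.

Suppose both $r_*$ and $r$ have limits below $1$. Then (6) holds. By (7) and Lemma 1(c), the ratio $mI_k(r)/\log N\sim I_k(r)/I_k(r_*)$ has a limit above $1$ if $t<1$ and below $1$ if $t>1$. The lemmas apply. Three cases remain.

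- If $t<1$ and $\lim r>1$, then $N\le\ell$ and we can solve $YU=X$. Every slack equals $\frac12\sum_a|x_{i_a}-x_{i_{a+1}}|^2>0$.
- If $t<1$ and $r\to1$, increase $t$ slightly. This returns us to the case already treated.
- If $t>1$ and $r_*\to1$, then $m=o(\log N)$ and $r\to r_0\in(0,1)$. Append coordinates to $x_i$, generated by the same rule, until $m=\lfloor\log N/(2I_k(r_0))\rfloor$. A nonzero feasible $U$ stays feasible when padded with zeros, so Lemma 3 excludes it. ∎

### A.4 Proof of Lemma 2

We start from the regression fit, show that few contexts cause trouble, and repair those contexts.

**Step 1: The initial fit.** Reserve the last $\ell'=\lfloor\eta\ell\rfloor$ columns $Y'$ of $Y$, for a small constant $\eta>0$. Discard any coordinates of $x_i$ with index above $\ell-\ell'$, giving them zero columns in $U$. This discards at most $\eta m$ coordinates and makes $Y'$ independent of the remaining data.

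Redefine $m$, $\kappa=(\ell-\ell')/N$, $r$ and $\rho$ accordingly. For small $\eta$, (6) still holds and $mI_k(r)\ge(1+c_0)\log N$ for some $c_0>0$.

Let $H$ project onto the span of the unreserved columns, and let $\zeta=HX/\rho$ have rows $\zeta_i$. By the projection bound and polarization, w.h.p.
$$\max_{i,i'}|H_{ii'}-\kappa\mathbf 1_{i=i'}|\le C\kappa\sqrt{\log N/\ell}=o(\kappa).$$
All events below are intersected with this one.

For a fixed set $S$ of bounded size,
$$(HV)_S=H_{SS}V_S+(H_{SS}-H_{SS}^2)^{1/2}\,\Gamma ,$$
where $\Gamma$ has standard Gaussian rows $g_i$ and is independent of $(Y,V_S)$. For $i\in S$ define
$$\zeta_i^\circ=\rho^{-1}\Big(\sqrt s\,\Pi y_i+\sqrt{1-s}\,\big(\kappa v_i+\sqrt{\kappa-\kappa^2}\,g_i\big)\Big).$$
The pairs $(x_i,\zeta_i^\circ)$ are independent. Each consists of standard Gaussian vectors with cross-covariance $\rho I$. Call this the *ideal law*, and write $\varphi$ for its marginal and conditional densities.

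We have $\zeta_i-\zeta_i^\circ=\sum_{i'\in S}(o(\rho)v_{i'}+o(1)g_{i'})$. By (HW), outside an event of probability $N^{-D}$ for any fixed $D$, all these Gaussian vectors have norm $O(\sqrt m)$, and $|\langle g_i,x_{i'}\rangle|=O(\sqrt{m\log N})=O(\rho m)$. So replacing $\zeta$ by $\zeta^\circ$ changes each $\langle\zeta_i,x_{i'}\rangle$ by $o(\rho m)$ and each $|\zeta_i|^2$ by $o(m)$.

We may therefore bound the probabilities in Step 2 under the ideal law, at the cost of doubling or halving the tolerance $\delta$.

**Step 2: Few contexts are bad.** Fix a small $\delta>0$. Call $i$ *typical* if $|x_i|^2$ and $|\zeta_i|^2$ are within $\delta m$ of $m$, and $\langle x_i,\zeta_i\rangle$ is within $\delta\rho m$ of $\rho m$. By (HW), a context is atypical with probability at most $Ce^{-c\delta^2rm}\le N^{-c}$. In the error terms $C\delta rm$ below, $C$ does not depend on $\delta$.

*The case $k=\infty$.* This is the random coding argument of Shannon (1957). Put $\alpha=\rho$ and define
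$$\operatorname{gap}_Z(i,i')=\langle z_i,x_i-x_{i'}\rangle-\tfrac\rho2(|x_i|^2-|x_{i'}|^2).$$
The gaps along a cycle sum to its slack. Call $i$ *bad* if it is atypical or if $\operatorname{gap}_\zeta(i,i')\le\delta\rho m$ for some $i'\ne i$.

The ratio $\Lambda=\varphi(x_{i'}\mid\zeta_i)/\varphi(x_{i'})$ has mean one, and
$$\log\Lambda=mI_\infty(r)+\frac{\rho\langle x_i,\zeta_i\rangle-\frac r2(|x_i|^2+|\zeta_i|^2)-\rho\operatorname{gap}_\zeta(i,i')}{1-r}.$$
By Markov's inequality, $i$ is typical and has such a small gap to $i'$ with probability at most $\exp(-mI_\infty(r)+C\delta rm)$. For small $\delta$ this is at most $N^{-1-c_0/2}$.

*The case $k<\infty$.* Put $\alpha=\min_{2\le j\le k}\tau_j$. A *pattern* is a cycle of length $j\le k$ with a set $\mathcal R$ of marked positions. Number its contexts $1,\dots,j$. Set $z_a=\alpha x_a$ at marked positions and $z_a=\zeta_a$ elsewhere.

The pattern is *dangerous* if its unmarked contexts are typical and its slack is at most $\delta\rho m$. Call a context *bad* if it is atypical or lies in a dangerous pattern.

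Let $\tau=\tau_j$ and $w=w_j$, and let $M$ act coordinatewise. Consider
$$\Lambda=\prod_{a\notin\mathcal R}\frac{M(z_a\mid x_a)}{\varphi(z_a\mid x_a)}\ \prod_{a=1}^j\frac{M(x_{a+1}\mid z_a)}{\varphi(x_{a+1})}.$$
In $\mathbb E\Lambda$ the denominators cancel, leaving a ring of Gaussian kernels. The change of variables in Lemma 1 gives
$$\mathbb E\Lambda=(1-\tau^{2j-|\mathcal R|}\alpha^{|\mathcal R|})^{-m}\le(1-\tau^{2j})^{-m}.$$
Expanding the squares gives $\log\Lambda=\sum_a\psi_a-(\tau/w)\cdot\text{slack}$, where
$$\psi_a=\log\frac{M(z_a\mid x_a)M(x_a\mid z_a)}{\varphi(z_a\mid x_a)\varphi(x_a)}\quad(a\notin\mathcal R),\qquad \psi_a=\log\frac{M(x_a\mid\alpha x_a)}{\varphi(x_a)}\quad(a\in\mathcal R).$$
Let $\psi_*=m(\frac12\log(1-r)-\log w)$. At an unmarked position,
$$\psi_a-\psi_*=\Big(\frac1{2(1-r)}-\frac{1+\tau^2}{2w}\Big)(|x_a|^2+|z_a|^2)+\Big(\frac{2\tau}w-\frac\rho{1-r}\Big)\langle x_a,z_a\rangle .$$
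The two coefficients are $O(r)$ and $O(\rho)$. The expression vanishes when $|x_a|^2=|z_a|^2=m$ and $\langle x_a,z_a\rangle=\rho m$. So typicality gives $\psi_a\ge\psi_*-C\delta rm$.

At a marked position no typicality is needed. Since $\alpha\le\tau$, and $\alpha$ itself satisfies the first inequality in (5),
$$w-(1-\alpha\tau)^2=\tau\big[\tau(1-\alpha^2)-2(\rho-\alpha)\big]\ge0 .$$
Together with $w\ge1-r$, this gives
$$\psi_a=-\tfrac m2\log w+\tfrac12|x_a|^2\big(1-(1-\alpha\tau)^2/w\big)\ge\psi_* .$$
By Markov's inequality, a pattern is dangerous with probability at most $\exp(-mF_j(r)+C\delta rm)$. There are at most $(2N)^j$ patterns of length $j$, and $mF_j(r)\ge(j-1)(1+c_0)\log N$. For small $\delta$, the expected number of dangerous patterns is thus $O(N^{1-c_0/2})$.

In both cases, the set $\mathcal B$ of bad contexts satisfies $|\mathcal B|\le N^{1-c}$ w.h.p.

**Step 3: Repair.** Keep $z_i=\zeta_i$ for $i\notin\mathcal B$. We choose the other rows so that every gap (if $k=\infty$), or every slack of length at most $k$ (if $k<\infty$), is at least $c\rho m$.

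If $r_0>0$, set $z_i=\alpha x_i$ on $\mathcal B$, and note that $\alpha\ge2\rho/3$ by (5). We have $\Pr(|x_i-x_{i'}|^2\le tm)\le(Ct)^{m/2}$ and $m\ge c\log N$. So w.h.p. all squared distances between distinct $x_i$ are at least $cm$.

- For $k=\infty$, a gap leaving a bad context equals $\frac\rho2|x_i-x_{i'}|^2$. The other gaps exceed $\delta\rho m$.
- For $k<\infty$, mark the bad contexts of a cycle. If some context is unmarked, the pattern is not dangerous, so its slack exceeds $\delta\rho m$. If all are marked, its slack is $\frac\alpha2\sum_a|x_a-x_{a+1}|^2$.

If $r_0=0$, set $z_i=\zeta_i+K\rho x_i$ on $\mathcal B$, for a large constant $K$. By (HW) and Step 1, w.h.p. all $|x_i|^2$ equal $(1+o(1))m$ and all $|\langle\zeta_i,x_{i'}\rangle|$ are $O(\rho m)$. Also $|\langle x_i,x_{i'}\rangle|\le C\sqrt{m\log N}=o(m)$ for $i\ne i'$.

So before the repair, every gap and every slack of bounded length is $O(\rho m)$. The repair raises each term leaving a bad context by at least $K\rho m/2$, which suffices for large $K$. Gaps and cycles containing no such term already exceed $\delta\rho m$.

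**Step 4: Realizing the repair.** Let $\Delta=Z-\zeta$ and
$$Z'=\zeta+Y'Y'^\top\Delta/\ell' .$$
Its columns lie in the column space of $Y$, so $Z'=YU$ for some $U$. The matrix $Y'$ is independent of $(\Delta,X)$. Hence (HW) gives, w.h.p. for all $i,i'$,
$$|\langle z_i'-z_i,x_{i'}\rangle|\le C\sqrt{\log N/\ell}\ |\Delta x_{i'}| .$$
If $r_0>0$, then $|\Delta x_{i'}|^2\le C|\mathcal B|m^2$ and $\ell\asymp N$. If $r_0=0$, then $|\Delta x_{i'}|^2\le Cr(m^2+|\mathcal B|m\log N)$ and $m\ell\asymp N\log N$. In either case the error is $o(\rho m)$, so the relevant gaps or slacks remain positive. ∎

### A.5 Proof of Lemma 3

We show that two-cycles force $\langle U,Y^\top X\rangle$ to be substantially positive. We then construct a nonnegative combination of cycle inequalities that forbids this.

By Lemma 1(c), after passing to a subsequence there are a finite $j\le k$ and $c_0\in(0,1/3)$ such that
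$$mF_j(r)\le(1-3c_0)(j-1)\log N. \tag{8}$$

**Step 1: Two-cycles force correlation.** We claim that w.h.p. every $U$ with nonnegative two-cycle slacks satisfies
$$\langle U,Y^\top X\rangle\ge cN\|U\|_F. \tag{9}$$

Let $W$ have rows $W_i=(y_i,x_i)$. Their covariance has eigenvalues in $[1-\sqrt s,2]$, and $\ell+m+1\le(1-c)N$. We first prove a Kashin-type bound (Kashin, 1977): for a small constant $\eta$, w.h.p.
$$\|We-t\mathbf 1\|_1\ge\eta N\quad\text{for all unit vectors }e\text{ and all real }t.$$
W.h.p. $\|W\|\le C_1\sqrt N$, so only $|t|\le C_1+1$ matters. For fixed $(e,t)$, the bounded density and the volume of the $\ell_1$ ball give
$$\Pr\big(\|We-t\mathbf 1\|_1\le(C_1+2)\eta N\big)\le(C\eta)^N .$$
A union bound over $\eta$-nets, of total size $(C/\eta)^{\ell+m+1}$, proves the bound. By Jensen's inequality, it follows that
$$\operatorname{avg}_{i,i'}|\langle W_i-W_{i'},e\rangle|\ge\eta|e|\quad\text{for all }e. \tag{10}$$

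Put $\tilde U=\begin{pmatrix}0&U\\U^\top&0\end{pmatrix}$. The two-cycle slack is $D_{ii'}=\frac12(W_i-W_{i'})^\top\tilde U(W_i-W_{i'})\ge0$, and
$$(W_a-W_{a'})^\top\tilde U(W_i-W_{i'})=D_{ai'}+D_{a'i}-D_{ai}-D_{a'i'} .$$
Take absolute values, average over all four indices, and apply (10) twice. With $\omega$ standard Gaussian,
$$4\operatorname{avg}D\ \ge\ \eta\operatorname{avg}|\tilde U(W_a-W_{a'})|\ \ge\ \eta\,\mathbb E_\omega\operatorname{avg}|\langle W_a-W_{a'},\tilde U\omega\rangle|\ \ge\ \eta^2\,\mathbb E|\tilde U\omega|\ \ge\ c\|U\|_F .$$
Finally, $\operatorname{avg}D=\frac2N\langle U,Y^\top X\rangle-2\bar y^\top U\bar x$. The sample means satisfy $|\bar y||\bar x|=O_P(\sqrt{m\ell}/N)=o_P(1)$. This proves (9).

**Step 2: Cross-fitted predictions.** Split the contexts into blocks of sizes between $n$ and $2n$, where $n=\lfloor N/\log^3N\rfloor$. For a block $B$, let $A=A_B$ be the least-squares coefficient of $X$ on $Y$ computed outside $B$. Let $\tilde X$ have blocks $Y_BA_B$.

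Now let $H$ project onto the whole column space of $Y$, and let $\Phi$ be block diagonal with blocks $(I-H_{BB})^{-1}$. The deletion formula for least squares gives
$$X-\tilde X=\Phi(I-H)X=\sqrt{1-s}\,\Phi(I-H)V .$$
The projection bound, applied on nets of size $9^{2n}$, gives $\|H_{BB}-\kappa I\|\le C\sqrt{n/N}$ for every block w.h.p. Since $Y^\top(I-H)=0$, we may replace $\Phi$ by $\Phi-I/(1-\kappa)$ in $Y^\top(X-\tilde X)$. So w.h.p.
$$\mathbb E\big[\|Y^\top(X-\tilde X)\|_F^2\ \big|\ Y\big]\le Cm\|Y\|_F^2\,n/N=O(m\ell n)=o(N^2). \tag{11}$$

Write $A=\sqrt s\,\Pi^\top+\sqrt{1-s}\,A'$. Given $Y$, the columns of $A'$ are independent centered Gaussians with covariance $(Y_{-B}^\top Y_{-B})^{-1}$. This matrix has norm $O(1/N)$ w.h.p., and so $\|A\|=O(\rho)$.

For a fixed unit $e$, the vector $A'e$ is rotation invariant. Its squared norm has Hotelling's law, a ratio $\chi^2_\ell/\chi^2_{N-|B|-\ell+1}$ of independent variables. Thus, except with probability $Ce^{-c\sqrt\ell}$,
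$$|Ae|^2=(1+o(1))\,\sigma^2,\qquad\text{where }\sigma^2=s+(1-s)\frac\kappa{1-\kappa}. \tag{12}$$

Let $R=\sqrt{s(1-s)}\,(\Pi A')^\top$. W.h.p. $\mathbb E[\|R\|_F^2\mid Y]\le Csm^2/N=O(N^{-2/5})$. Hence w.h.p. $\|R\|_F\le N^{-1/10}$ for every block.

For a context in $B$, define the prediction
$$p=\frac{A^\top y-(sI+R)x}{1-s}.$$
Given the data outside $B$, we have $\operatorname{Cov}(A^\top y,x)=sI+R$, so $p$ is independent of $x$. Also $(1-s)(x-p)=x-A^\top y+Rx$. Let $P$ have rows $p_i$. By (11) and $\|X\|,\|Y\|=O(\sqrt N)$,
$$\|Y^\top(X-P)\|_F=o_P(N). \tag{13}$$

Let $d_1^2,\dots,d_m^2$ be the eigenvalues of
$$\operatorname{Var}(p)=\frac{A^\top A-(sI+R)(sI+R)^\top}{(1-s)^2}.$$
Note that $(\sigma^2-s^2)/(1-s)^2=r/(1-r)$. Apply (12) to a basis if $r_0=0$, and to a net of size $9^m$ if $r_0>0$. W.h.p., for every block,
$$\begin{aligned}&\max_td_t=o(1)\ \text{ and }\ \textstyle\sum_td_t^2\le(1+o(1))\,mr&&\text{if }r_0=0,\\&\max_t\big|d_t^2-r_0/(1-r_0)\big|=o(1)&&\text{if }r_0>0.\end{aligned} \tag{14}$$

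**Step 3: A law on cycles.** Condition on the data outside $B$, and assume they satisfy (14). Express $x$ and $p$ in an eigenbasis of $\operatorname{Var}(p)$. Then $p^{(t)}=d_tg^{(t)}$, where $(x,g)$ is standard Gaussian. Complete $(x,g)$ to standard Gaussian linear coordinates $\xi\in\mathbb R^{\ell+m}$ for a context.

We construct a cyclically invariant centered Gaussian law $Q$ on $(\xi_1,\dots,\xi_j)$, with standard marginals and invertible covariance $\Sigma$. It will satisfy the following, for constants $\gamma>0$ and $\lambda>1$ common to all blocks.

1. $\mathbb E_Q[x_1-x_2\mid\xi_1]=\gamma(x_1-\lambda p_1)$.
2. $\|\Sigma\|\le C$ and $\|\Sigma-I\|_F^2\le C\log N$.
3. For $|S|\ge2$, the law of $\xi_S$ has relative entropy at most $(1-2c_0)(|S|-1)\log N$ from the standard Gaussian law.

Different coordinates $t$ are independent under $Q$. The completing coordinates are independent of everything else.

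If $r_0=0$, set $\operatorname{Cov}(x_{a+1}^{(t)},g_a^{(t)})=\lambda d_t$, and let all other off-diagonal covariances vanish. Property 1 holds with $\gamma=1$, and property 2 follows from (14). A set $S$ contains at most $\frac j{j-1}(|S|-1)$ of the cycle's directed edges. Each contributes relative entropy
$$-\tfrac12\sum_t\log(1-\lambda^2d_t^2)\le(1+o(1))\lambda^2mr/2 .$$
Since $F_j(r)\sim jr/2$, (8) gives property 3 when $\lambda$ is close to $1$.

If $r_0>0$, start in each coordinate from the ring law at $r_0$, with $g_a=(z_a-\sqrt{r_0}\,x_a)/\sqrt{1-r_0}$. Let $\gamma=1-\operatorname{Cov}(x_1,x_2)>0$. Then
$$\operatorname{Cov}(x_{a+1},g_a)=\gamma\sqrt{r_0/(1-r_0)} .$$
In coordinate $t$, replace these covariances by $\gamma\lambda d_t$. This gives property 1. By (14), it changes a fixed positive definite matrix by $O(\lambda-1)+o(1)$. So for $\lambda$ close to $1$ the result is still positive definite, and each relative entropy changes by $O(\lambda-1)+o(1)$ per coordinate. As $m\asymp\log N$, property 2 holds, and property 3 follows from Lemma 1(b) and (8).

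**Step 4: The certificate.** Let $L_S$ be the density of $\xi_S$ under $Q$ relative to the standard Gaussian law, and put $L=L_{[j]}$. Define the cyclically invariant event
$$\mathcal G=\{L_S\le N^{(1-c_0)(|S|-1)}\text{ for all }S\text{ with }|S|\ge2\}.$$
Under $Q$, $\log L_S$ is its mean plus a centered standard Gaussian quadratic form with matrix $\frac12(\Sigma_S-I)$. Properties 2 and 3 and (HW) give $Q(\mathcal G^c)\le N^{-c}$.

Put
$$\phi=y_1(x_1-x_2)^\top,\qquad\phi_0(\xi_1)=\mathbb E_Q[\phi\mid\xi_1]=\gamma\,y_1(x_1-\lambda p_1)^\top .$$
Let $T_B$ be the average of $L\mathbf 1_{\mathcal G}\,\phi$ over ordered $j$-tuples of distinct contexts in $B$. The weight $L\mathbf 1_{\mathcal G}$ is nonnegative and cyclically invariant. Hence $\langle U,T_B\rangle$ is a nonnegative combination of slacks of $j$-cycles.

We show that $T_B$ is close to the block average of $\phi_0$. Their difference $\bar h$ is the average of $h=L\mathbf 1_{\mathcal G}\phi-\phi_0(\xi_1)$ over the same tuples. Let $h_S=\mathbb E[h\mid\xi_S]$, where expectations without a subscript use independent contexts. Grouping pairs of tuples by their overlap, as in Hoeffding (1948), gives
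$$\mathbb E\|\bar h\|_F^2\le C\sum_{S\subseteq[j]}n^{-|S|}\,\mathbb E\|h_S\|_F^2. \tag{15}$$
We will use the bounds
$$\mathbb E_Q\|\phi\|_F^4\le C(m\ell)^2,\qquad\|\mathbb E_Q\phi\|_F^2\le C\big(sm+\textstyle\sum_td_t^2\big)\le C\log N .$$

*Terms with $|S|\ge2$.* We have $\mathbb E[L\mathbf 1_{\mathcal G}\phi\mid\xi_S]=L_S\,\mathbb E_Q[\mathbf 1_{\mathcal G}\phi\mid\xi_S]$. This vanishes unless $L_S\le N^{(1-c_0)(|S|-1)}$. Jensen's inequality gives
$$\mathbb E\|h_S\|_F^2\le Cm\ell\,N^{(1-c_0)(|S|-1)} .$$
The contribution to (15) is at most $N^{-c_0}$ times a power of $\log N$.

*Terms with $S=\{a\}$.* Here $L_S=1$. Removing the indicator changes $h_S$ by a term whose second moment is at most
$$\mathbb E_Q[\mathbf 1_{\mathcal G^c}\|\phi\|_F^2]\le Cm\ell N^{-c}.$$
For $a=1$, nothing else remains. For $a\ne1$, let $\mu=\mathbb E_Q[y_1\mid\xi_a]$ and $\nu=\mathbb E_Q[x_1-x_2\mid\xi_a]$. Gaussian conditional covariances are constant, so what remains is $\mu\nu^\top-\mathbb E\mu\nu^\top$. Its second moment is at most
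$$3\,\mathbb E|\mu|^2\,\mathbb E|\nu|^2\le C\|\Sigma-I\|_F^2\,m\le Cm\log N .$$
After division by $n$, both bounds are $O(N^{-c})$.

*The term $S=\emptyset$.* Here $\mathbb Eh=-\mathbb E_Q[\mathbf 1_{\mathcal G^c}\phi]$. For any matrix $U$ of Frobenius norm one, $\langle U,\phi\rangle$ is a Gaussian quadratic form under $Q$, with variance $O(1)$ and squared mean $O(\log N)$. Cauchy–Schwarz gives $\|\mathbb Eh\|_F^2\le CN^{-c}\log N$.

Thus $\mathbb E\|\bar h\|_F^2=O(N^{-c})$. There are $O(\log^3N)$ blocks, so Markov's inequality and a union bound give $\|\bar h\|_F=o(1)$ for all of them w.h.p.

Set $T=\sum_B\frac{|B|}NT_B$. Using $X-\lambda P=\lambda(X-P)-(\lambda-1)X$ and (13), we obtain, in Frobenius norm,
$$T=\frac\gamma NY^\top(X-\lambda P)+o_P(1)=-\frac{\gamma(\lambda-1)}N\,Y^\top X+o_P(1).$$
The error does not depend on $U$. If $U$ gives all cycles of length at most $k$ nonnegative slack, then by (9),
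$$0\le\langle U,T\rangle\le\big(-c\gamma(\lambda-1)+o_P(1)\big)\|U\|_F .$$
W.h.p. this forces $U=0$. ∎

### A.6 Proof of Proposition 2

By Proposition 1, w.h.p. some non-degenerate $u$ makes all the inequalities (1) strict. There are finitely many of them, so for small $\eta>0$ the pairs $(q_i,\ ub_i-\eta q_i)$ are still cyclically monotone.

By Rockafellar (1966), a finite cyclically monotone set lies in the subdifferential of a maximum of finitely many affine functions. Call this function $C_0$, and set $C(q)=C_0(q)+\frac\eta2|q|^2$. Then $C$ is finite and strictly convex, and $ub_i\in\partial C(q_i)$. So $q_i$ is the unique maximizer of $q^\top ub_i-C(q)$ over the simplex.

The truthful agent with beliefs $b_i$, utility $u$ and regularizer $C$ responds on the benchmark exactly as the Gaussian agent does. Given the true states, every transcript has the same law under the two agents. Whenever this counterpart exists, the conditional rejection probability is therefore at most $\alpha_0$. ∎

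### A.7 Proof of Proposition 3

With $s=0$, equation (3) is $I_k(\ell/N_k)=\log N_k/m$. Section A.3 showed that $\ell<N_k=O(\ell^2)$, so $\log N_k\asymp\log\ell$. The same holds for $N_\infty$.

In case 1, the right side diverges, so $\ell/N_k\to1$ and $\ell/N_\infty\to1$.

In case 2, the right side stays bounded away from zero and infinity. Hence $N_k\asymp\ell$ and $I_k(\ell/N_k)\to1/\beta$, and likewise for $N_\infty$. Lemma 1(a) gives $I_k>I_\infty$ on $(0,1)$, which proves the strict inequality.

In case 3, $\ell/N_k\to0$. By Lemma 1(c), $I_k(r)\sim\frac k{k-1}\cdot\frac r2$ as $r\to0$, while $I_\infty(r)\sim\frac r2$. Therefore
$$N_k\log N_k\sim\frac k{k-1}\cdot\frac{m\ell}2,\qquad N_\infty\log N_\infty\sim\frac{m\ell}2 .$$
Both logarithms are asymptotic to $\log(m\ell)$, and the result follows. ∎
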